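\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\cond}{cond}

\title{Locking in Dominant-Component Preconditioners for Time-Dependent
High-Contrast Problems: Lower Bounds and a Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we study how far the two-level preconditioner of Wang, Li and
Leung for $M+\Delta t\,A$ extends to large time steps. Its coarse space is the
high-permeability component of the relaxed nonlocal multicontinuum space,
enriched by a space $W$. We use exactly computed basis functions, uniform
multilinear meshes with $H/h$ a multiple of $16$, overlap proportional to $H$,
and $\Delta t\ge H^2$. Under the hypotheses of the method, the condition number
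without enrichment is $O(\theta)$, where $\theta=\min\{\Delta t,1\}/H^2$. For a
planar medium of contrast $\eta$, we show that it has exact order
$\min\{\eta,\theta\}$ when $W$ is the coarse finite element space or a standard
multiscale finite element space. These enrichments are therefore not robust.
We then consider an arbitrary $W$ chosen independently of the coefficient, with
a fraction $\rho$ of the fine-grid dimension. In three dimensions, for $H/h$
above an absolute constant, we construct a medium satisfying the hypotheses of
the method whose condition number is at least $c\min\{\theta,\rho^{-2}\}$ at all
sufficiently large contrasts. A bound uniform in $\theta$ thus requires a fixed
fraction of the fine space. In two dimensions the same holds up to a
logarithm. Finally, we prove that multiplying the coarse finite element space
by a single coefficient-dependent function restores a uniform bound.
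\end{abstract}

\section{Introduction}
Implicit simulation of flow in fractured rock, or of heat conduction in
composites, requires the solution of a large linear system at every time step.
The coefficient is large on channels and inclusions and moderate in the
surrounding matrix. A useful preconditioner must be insensitive to this
contrast and to the mesh sizes, and its coarse problem should be cheap to set
up.

Multiscale methods provide natural coarse spaces. The multiscale finite element
method (MsFEM) extends prescribed edge data harmonically into the coarse
elements \cite{HW}. Constraint energy minimizing methods build one basis
function for each local spectral mode \cite{CEM}. The nonlocal multicontinuum
(NLMC) method builds one for each high-permeability piece of a coarse element
and one for the background \cite{NLMC}. Its space splits accordingly as
$V_{H,1}+V_{H,2}$.

In two-level Schwarz methods, polynomial and MsFEM coarse spaces are robust
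only under restrictions on the geometry; see \cite{GLS}. Spectral and energy
minimizing spaces remove these restrictions by including the modes carried by
the channels \cite{GE,GenEO,WCK}. A recent two-grid analysis uses the
characteristic functions of the pieces and of the background directly
\cite{ZFZ}. In these robust constructions the background functions also depend
on the coefficient. Lower bounds for rough coefficients are known for the
approximation error, both for polynomial spaces \cite{BO} and for rules that
see the coefficient only on patches of fixed size \cite{Ye}. They do not decide
whether a fixed background space is enough for preconditioning once all channel
modes have been supplied.

In this paper, we answer this question for the preconditioner of Wang, Li and
Leung \cite{WLL}, which is designed for the implicit Euler matrix
$\widetilde A=M+\Delta t\,A$ of
\begin{equation}\label{eq:model}
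 \partial_tu-\nabla\cdot(\kappa\nabla u)=f .
\end{equation}
They prove that the dominant component $V_{H,1}$ alone is a robust coarse space
when $\Delta t\asymp H^2$. For general time steps they propose $V_{H,1}+W$, and
they name the standard finite element and MsFEM spaces as inexpensive choices
of $W$. Their bound for this sum \cite[Theorem~7]{WLL} assumes two
interpolation estimates, which are not verified for these choices.

Our main observation is that no small coefficient-independent space can take
the place of $V_{H,2}$. Let $\Delta t\ge H^2$ and
$\theta=\min\{\Delta t,1\}/H^2$. We use the uniform meshes and generous overlap
of Sec.~\ref{sec:prelim}, exactly computed basis functions, and media that
satisfy the hypotheses of \cite{WLL} with fixed constants. The space $V_{H,1}$
alone then gives a condition number $O(\theta)$. We prove the following.
\begin{itemize}
\item For one planar two-valued medium of contrast $\eta$, the condition number
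has exact order $\min\{\eta,\theta\}$ if $W$ is the bilinear space, or the MsFEM
space with linear or oscillatory edge data (Theorem~\ref{thm:A}). Hence the
assumptions of \cite[Theorem~7]{WLL} cannot hold uniformly for these spaces.
\item Let $d=3$ and let $H/h$ exceed an absolute constant. For every space $W$
of dimension $\rho h^{-3}$ there is a medium whose condition number is at least
$c\min\{\theta,\rho^{-2}\}$ at all sufficiently large contrasts
(Theorem~\ref{thm:B}). For $\rho\le\theta^{-1/2}$, enrichment therefore improves
the worst case by at most a constant factor. The same is true of finite element
spaces on meshes that are only a large fixed factor coarser than the fine mesh.
For $d=2$ we lose at most a factor $\log(1/h)$.
\item Multiplying the coarse finite element space by one function, obtained
from one additional basis problem, gives a condition number $O(1)$ for all
$\Delta t\ge H^2$ (Theorem~\ref{thm:C}).
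\end{itemize}

The lower bounds come from a form of locking, in the sense of \cite{BS}. High
contrast forces low-energy functions to be almost constant on each channel, and
this constraint removes the slowly varying functions from $W$. The space
$V_{H,1}$ cannot replace them, because its construction penalizes background
averages. To lock an arbitrary $W$ we use a rank minimization familiar from
matroid theory, Rado's transversal theorem \cite{Rado}, and a rough background
in the spirit of \cite{BO}. The remedy is an instance of partition of unity
enrichment \cite{MB}.

The paper is organized as follows. Sec.~\ref{sec:prelim} describes the
discretization and the preconditioner. Sec.~\ref{sec:coarse} defines the coarse
spaces. Sec.~\ref{sec:cond} proves the three condition number estimates, and
Sec.~\ref{sec:conclusion} discusses their scope.

\section{Preliminary}\label{sec:prelim}
We consider \eqref{eq:model} in $\Omega=(0,1)^d$, $d=2,3$, with zero Dirichlet
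data.

\subsection{The fully discretized scheme}
Let $\mathcal T^H$ and $\mathcal T^h$ be nested uniform partitions of $\Omega$
into cubes, where $H\le1/2$ and $m:=H/h$ is a multiple of $16$. We call the
members of $\mathcal T^H$ \emph{cells} and those of $\mathcal T^h$
\emph{elements}. Let $V_h$ be the continuous piecewise multilinear space on
$\mathcal T^h$, with nodal basis $\varphi_x$ and nodal interpolant $I_h$, and
let $V=V_h\cap H^1_0(\Omega)$. (The method of \cite{WLL} is presented for linear
elements, with the choice of fine space left open.) Let $W_H\subset V$ be the
corresponding space on $\mathcal T^H$. The coefficient $\kappa\ge1$ is constant
on each element.

We write $\|\cdot\|_E$ for the $L^2(E)$ norm, omit $E=\Omega$, and set
\[
 a(u,v)=\int_\Omega\kappa\nabla u\cdot\nabla v,\qquad
 s(u,v)=H^{-2}\int_\Omega\kappa uv,\qquad
 \|u\|_*^2=\|u\|_a^2+\Delta t^{-1}\|u\|^2 .
\]
Thus $\|\cdot\|_*$ is the energy norm of $\Delta t^{-1}\widetilde A$. Norms such
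as $\|\cdot\|_{a(K)}$ are obtained by integrating over $K$ only. Throughout,
$\Delta t\ge H^2$, so that $\theta\ge1$. By quasi-interpolation \cite{SZ}, for
each $u\in V$ there is $u_H\in W_H$ with
\begin{equation}\label{eq:SZ}
 \|\nabla u_H\|+H^{-1}\|u-u_H\|\lesssim\|\nabla u\| .
\end{equation}

\subsection{Two-level overlapping preconditioner}
Each cell $K_i$ is extended by layers of elements, of total width between $H/4$
and $H$, to a subdomain $\omega_i\subset\Omega$. Let $V_i=V\cap H_0^1(\omega_i)$
for $i\ge1$. For a coarse space $V_0\subset V$, let $\cond(V_0)$ be the
condition number of
$\bigl(\sum_{i\ge0}R_i^T\widetilde A_i^{-1}R_i\bigr)\widetilde A$, where $R_i^T$
is the inclusion of $V_i$ and $\widetilde A_i=R_i\widetilde AR_i^T$.

The largest eigenvalue of this operator lies between $1$ and an absolute
constant. The standard formula for the smallest one \cite[Chapter~2]{TW}
therefore gives
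\begin{equation}\label{eq:lions}
 \cond(V_0)\asymp\sup_{0\ne u\in V}\ \min\Bigl\{
 \frac{\sum_{i\ge0}\|u_i\|_*^2}{\|u\|_*^2}:\
 u=\sum_{i\ge0}u_i,\ u_i\in V_i\Bigr\}.
\end{equation}
Bounded overlap and the Friedrichs inequality give
\begin{equation}\label{eq:friedrichs}
 \Bigl\|\sum_{i\ge1}u_i\Bigr\|^2\lesssim H^2\sum_{i\ge1}\|\nabla u_i\|^2,
 \qquad u_i\in V_i .
\end{equation}
A partition of unity with gradients $O(H^{-1})$ splits each $y\in V$ as
$y=\sum_{i\ge1}y_i$, $y_i\in V_i$, with
\begin{equation}\label{eq:pu}
 \sum_{i\ge1}\|y_i\|_*^2\lesssim\|y\|_*^2+\|y\|_s^2 ;
\end{equation}
see \cite[(4.15)]{WLL}.

\section{The construction of coarse spaces}\label{sec:coarse}

\subsection{The dominant component of the relaxed NLMC space}
Following \cite{WLL}, we divide each cell $K$ into disjoint connected Lipschitz
\emph{pieces} $P$ and a background $K_l$. We call the medium \emph{admissible},
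with constants $\kappa_0,\eta_0,C_P$, if $\kappa<\kappa_0$ on each $K_l$ and each
piece satisfies
\[
 \kappa_0\le\min_P\kappa,\qquad \max_P\kappa\le\eta_0\min_P\kappa,\qquad
 \inf_{c\in\mathbb R}\|u-c\|_P^2\le C_PH^2\|\nabla u\|_P^2
 \quad(u\in H^1(P)).
\]
Constants hidden in $\lesssim$ and $\asymp$ depend only on these three numbers.
In our examples all three are absolute.

Let $\pi_1$ and $\pi_2$ be the $s$-orthogonal projections onto the spans of the
characteristic functions $1_P$ and $1_{K_l}$, respectively. Put
$\pi=\pi_1+\pi_2$ and $b(u,v)=a(u,v)+s(\pi u,\pi v)$. The Poincar\'e inequalities
on the pieces and on $K$ imply $\|u-\pi u\|_{s(K)}\lesssim\|u\|_{a(K)}$, which is
hypothesis (3.1) of \cite{WLL}. In particular,
\begin{equation}\label{eq:sb}
 \|u\|_{s(K)}\lesssim\|u\|_{b(K)} .
\end{equation}

The dominant component $V_{H,1}$ is spanned by the functions $\phi_P\in V$ that
solve
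\begin{equation}\label{eq:basis}
 b(\phi_P,z)=s(1_P,z),\qquad z\in V .
\end{equation}
Moving the $\pi_1$ term to the right, we see that for every $v\in V_{H,1}$ there
are numbers $\mu_P$ such that
\begin{equation}\label{eq:v}
 a(v,z)+s(\pi_2v,z)=\sum_P\mu_P\int_P\kappa z,\qquad z\in V .
\end{equation}

The next lemma is the argument of \cite[Lemma~4 and Theorem~5]{WLL}, with the
dependence on $\Delta t$ retained.

\begin{lem}\label{lem:upper}
Let the medium be admissible. If for each $u\in V$ there is $u_0\in V_0$ with
$\|u-u_0\|_b^2\le\mathcal K\|u\|_*^2$, then $\cond(V_0)\lesssim1+\mathcal K$. In
particular, $\cond(V_{H,1}+W)\lesssim\theta$ for every subspace $W\subset V$.
\end{lem}
\begin{proof}
Put $y=u-u_0$. Since $\Delta t\ge H^2$ and $\kappa\ge1$, \eqref{eq:sb} gives
$\|y\|_*^2+\|y\|_s^2\lesssim\|y\|_b^2$. The first claim follows from
\eqref{eq:lions}, \eqref{eq:pu} and $\|u_0\|_*\le\|u\|_*+\|y\|_*$.

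For the second, let $u_0$ be the $b$-orthogonal projection of $u$ onto
$V_{H,1}$. By \eqref{eq:basis}, $\pi_1u_0=\pi_1u$. Hence
\[
 \|y\|_b^2=\|u\|_b^2-\|u_0\|_b^2\le\|u\|_a^2+\|\pi_2u\|_s^2
 \le\|u\|_a^2+\kappa_0H^{-2}\|u\|^2 .
\]
Finally, $\|u\|^2\le\min\{\Delta t,1\}\|u\|_*^2$ by the Friedrichs inequality.
\end{proof}

\subsection{Enrichments of $V_{H,1}$}
We consider $V_0=V_{H,1}+W$ in three cases.
\begin{itemize}
\item \textbf{Case A}: $d=2$, and $W$ is $W_H$ or an MsFEM space.
\item \textbf{Case B}: $W$ is any subspace of $V$ fixed before the medium is
chosen.
\item \textbf{Case C}: $W=\{I_h(g\psi):g\in W_H\}$, where $\psi\in V$ solves
\begin{equation}\label{eq:psi}
 b(\psi,z)=\sum_Ks(1_{K_l},z),\qquad z\in V .
\end{equation}
\end{itemize}
An MsFEM function vanishes on $\partial\Omega$ and is determined by its values at
the coarse vertices. Along each interior coarse edge its derivative is constant
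(linear data) or proportional to $1/\kappa$ (oscillatory data). Inside each cell
it minimizes $\|\cdot\|_{a(K)}$ among the functions of $V_h$ with these edge
values.

In Case C we have $\dim W\le\dim W_H$. This space needs one additional
right-hand side for the basis problem, whereas $V_{H,2}$ needs one per cell.

\section{Locking and its removal}\label{sec:cond}
Both lower bounds use test functions that are constant on given cubes. To
\emph{collapse} the cube $\{|x-x_0|_\infty\le t\}$ means to apply the map
\[
 x\mapsto x_0+(x-x_0)\min\bigl\{1,(|x-x_0|_\infty/t-1)_+\bigr\}.
\]
This map sends the cube to $x_0$, sends the concentric cube of twice the size
into itself, and is the identity elsewhere. Its Lipschitz constant is absolute.

\subsection{The condition number for Case A}
For each interior coarse edge $e$, with midpoint $x_e$, let
\[
 F_e=\{H/16<|x-x_e|_\infty<H/8\},\qquad N_e=\{|x-x_e|_\infty<H/4\}.
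\]
The squares $N_e$ are disjoint. The \emph{ring medium} has $\kappa=\eta\ge4$ on
the rings $F_e$ and $\kappa=1$ elsewhere. Its pieces are half-rings of one fixed
shape, so it is admissible with $\kappa_0=4$, $\eta_0=1$ and an absolute $C_P$.

The edge $e$ meets $F_e$ in two segments. Let $J_e(y)$ be the difference of the
means of $y$ over them. The trace and Poincar\'e inequalities give
\begin{equation}\label{eq:J}
 |J_e(y)|\lesssim\|\nabla y\|_{F_e}.
\end{equation}
The next two lemmas show that these functionals control the coarse gradient on
$W$ and almost vanish on $V_{H,1}$.

\begin{lem}\label{lem:W}
In Case A for the ring medium, let $w\in W$ and let $w_H\in W_H$ have the same
values at the coarse vertices. Then
\[
 \|w\|_a^2\lesssim\eta\|\nabla w_H\|^2,\qquad
 \|w-w_H\|\lesssim H\|\nabla w_H\|,\qquad
 \|\nabla w_H\|^2\lesssim\sum_eJ_e(w)^2 .
\]
\end{lem}
\begin{proof}
On an edge from $p$ to $q$, parametrized by $t\in[0,1]$, we have
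$w=w(p)+(w(q)-w(p))\beta(t)$. The profile $\beta$ is the same for all edges. For
both kinds of edge data, $0\le\beta'\le8/7$, and $\beta'\ge1$ on the interval of
length $1/8$ inside the ring. Thus $|J_e(w)|\ge|w(q)-w(p)|/8$ on interior edges.
This proves the third estimate, since $w_H=0$ on boundary edges.

The other two estimates are immediate if $W=W_H$. In the MsFEM case, use local
coordinates $(t_1,t_2)\in[0,1]^2$ on a cell. The fine-grid function
$w_H(\beta(t_1),\beta(t_2))$ has the same edge values as $w$, and comparison of
energies gives the first estimate. The bilinear element matrix on a square has
negative off-diagonal entries, so the discrete maximum principle holds. Hence
$|w-w_H|$ is at most the oscillation of $w_H$ on the cell, which gives the
second estimate.
\end{proof}

\begin{lem}\label{lem:V}
For the ring medium, every $v\in V_{H,1}$ satisfies
\[
 \|v\|\lesssim H\|\nabla v\|,\qquad
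 \sum_eJ_e(v)^2\lesssim\eta^{-2}\|\nabla v\|^2 .
\]
\end{lem}
\begin{proof}
The central square of side $H/2$ in a cell $K$ meets no ring. Test
\eqref{eq:v} with the bilinear hat function of this square. The right side
vanishes, so the mean of $v$ over $K_l$ is $O(\|\nabla v\|_K)$. Since
$|K_l|\ge|K|/4$, the Poincar\'e inequality yields
\begin{equation}\label{eq:vK}
 \|v\|_K\lesssim H\|\nabla v\|_K .
\end{equation}

Next fix $e$. On $F_e$, let $y$ be the odd part of $v$ under reflection in the
perpendicular bisector of $e$. This reflection exchanges the two segments and
preserves each half-ring. Therefore $J_e(y)=J_e(v)$, the function $y$ has mean
zero on both half-rings, and
$\int_{F_e}\nabla v\cdot\nabla y=\|\nabla y\|_{F_e}^2$.

Extend $y$ to $z\in V\cap H_0^1(N_e)$ with
$\|\nabla z\|+H^{-1}\|z\|\lesssim\|\nabla y\|_{F_e}$. For this, take an $H^1$
extension on the fixed reference geometry and apply the interpolant of
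\cite{SZ} in $N_e\setminus F_e$, which preserves discrete boundary values. The
right side of \eqref{eq:v} vanishes for this $z$. If $K,K'$ are the cells
adjacent to $e$, then \eqref{eq:vK} gives
\[
 \eta\|\nabla y\|_{F_e}^2
 =-\int_{N_e\setminus F_e}\nabla v\cdot\nabla z-s(\pi_2v,z)
 \lesssim\|\nabla v\|_{K\cup K'}\|\nabla y\|_{F_e}.
\]
Now use \eqref{eq:J} and sum over $e$.
\end{proof}

\begin{thm}\label{thm:A}
Let $d=2$, $\eta\ge4$ and $\Delta t\ge H^2$. Let $W$ be $W_H$, or the MsFEM space
with linear or oscillatory edge data. For the ring medium,
\[
 \cond(V_{H,1}+W)\asymp\min\{\eta,\theta\},
\]
with absolute constants.
\end{thm}
\begin{proof}
Given $u\in V$, let $w\in W$ have the vertex values of $u_H$ in \eqref{eq:SZ}.
Lemma~\ref{lem:W} gives
$\|u-w\|_b^2\le\|u-w\|_a^2+\|u-w\|_s^2\lesssim\eta\|\nabla u\|^2$. The upper bound
now follows from Lemma~\ref{lem:upper}.

For the lower bound we may assume that $\eta$ exceeds a large absolute constant,
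because $\cond\ge1$. Let $u_0=v+w$ with $v\in V_{H,1}$ and $w\in W$. By
\eqref{eq:J} and Lemmas~\ref{lem:W} and~\ref{lem:V},
\[
 \|\nabla w_H\|^2\lesssim\eta^{-1}\|u_0\|_a^2+\eta^{-2}\|\nabla v\|^2,\qquad
 \|\nabla v\|^2\lesssim\|u_0\|_a^2+\eta\|\nabla w_H\|^2 .
\]
Substituting the second estimate into the first and absorbing, we obtain
$\eta\|\nabla w_H\|^2+\|\nabla v\|^2\lesssim\|u_0\|_a^2$.

Consider any decomposition $u=\sum_{i\ge0}u_i$, and put
$\mathcal S^2=\sum_{i\ge0}\|u_i\|_*^2$. We have
$u-w_H=\sum_{i\ge1}u_i+v+(w-w_H)$. Hence \eqref{eq:friedrichs} and the two lemmas
give
\begin{equation}\label{eq:locked}
 \|u-w_H\|\lesssim H\mathcal S,\qquad
 \|\nabla w_H\|\lesssim\eta^{-1/2}\mathcal S .
\end{equation}

Let $j=\lceil\min\{\Delta t,1\}^{-1/2}\rceil$, so that $jH\asymp\theta^{-1/2}$,
and let $U=\sin(\pi jx_1)\sin(\pi jx_2)$. Let $\Gamma$ collapse all the squares
$\{|x-x_e|_\infty\le H/8\}$, and set $u=I_h(U\circ\Gamma)$. This function is
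constant on each ring, so $\|u\|_*\lesssim j$. Also $\|U-u\|\lesssim jH$. By
\eqref{eq:lions}, $u$ has a decomposition with
$\mathcal S\lesssim j\cond(V_0)^{1/2}$. Since $-\Delta U=2\pi^2j^2U$, we have
$|(U,w_H)|\lesssim j^{-1}\|\nabla w_H\|$. Therefore \eqref{eq:locked} yields
\[
 \tfrac14=(U,U-u)+(U,u-w_H)+(U,w_H)
 \lesssim\cond(V_0)^{1/2}\bigl(\theta^{-1/2}+\eta^{-1/2}\bigr).\qedhere
\]
\end{proof}

\subsection{The condition number for Case B}
Fix a subspace $W\subset V$ and put $\rho=h^d\dim W$. We build two porous
high-permeability bodies that almost touch at one point. The point is chosen so
that a function of $W$ which is constant on every high-permeability component
takes the same value on both bodies. A coarse function that distinguishes the
bodies must then use $V_{H,1}$. This creates gradients in the pores, which $W$
cannot cancel.

Let $\gamma\le64^{-d}$ be a small absolute constant, and assume $m\ge m_0$ for a
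large absolute constant $m_0\ge64$. Both constants are fixed in
Lemma~\ref{lem:pores}. Put $R=\gamma m^d$.

In local coordinates $K=[0,1]^d$, the \emph{core} $[\frac14,\frac34]^d$ of a cell
contains the four disjoint cubes
\[
 S_K^-=[\tfrac14,\tfrac38]^d,\quad S_K^+=[\tfrac58,\tfrac34]^d,\quad
 Q_K=[\tfrac7{16},\tfrac9{16}]^d,\quad
 O_K=[\tfrac58,\tfrac34]\times[\tfrac14,\tfrac38]^{d-1}.
\]
We call $S_K^\pm$ \emph{probes}, since they will measure the numbers $\mu_P$ in
\eqref{eq:v}. In each probe, mark $r=(m/16-1)^d$ elements that touch neither
each other nor the boundary of the probe. Note that $r\ge R+1$. For a marked
element $T$, let $\zeta_T$ be the sum of $\varphi_x$ over the vertices of $T$.
Define the linear maps
\[
 L_K^1w=\Bigl(\int_\Omega\nabla w\cdot\nabla\zeta_T\Bigr)_{T\subset K\text{ marked}},
 \qquad L_K^2w=\nabla w|_{Q_K},\qquad L_K^3w=\nabla w|_{O_K}.
\]
For a set $G$ of cells, write $L_G^jw=(L_K^jw)_{K\in G}$. We first discard the
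cells where $W$ is too rich.

\begin{lem}\label{lem:G}
There is $G\subset\mathcal T^H$ with $|\mathcal T^H\setminus G|\le3\dim W/R$ such
that, for $j=1,2,3$ and every $G'\subset G$,
\begin{equation}\label{eq:spread}
 \dim\{L_G^jw:\ w\in W,\ L^j_{G\setminus G'}w=0\}\le R|G'| .
\end{equation}
If $\dim W|_K\le R$ for every cell, we may take $G=\mathcal T^H$.
\end{lem}
\begin{proof}
Let $G$ minimize $\sum_j\dim L_G^jW-R|G|$. Comparison with $\mathcal T^H$ bounds
the number of discarded cells. Comparison with $G\setminus G'$ gives
\[
 \sum_j\bigl(\dim L_G^jW-\dim L^j_{G\setminus G'}W\bigr)\le R|G'| .
\]
The $j$th summand is the left side of \eqref{eq:spread}. The last claim holds
because that side is at most $\sum_{K\in G'}\dim W|_K$.
\end{proof}

We next assign a value $k_T\in\{1,2\}$ to each marked element in $G$. For a probe
$S$ in $G$, let $y_S\in\mathbb R^{2r|G|}$ have the entry $h^d(2^d-1+k_T)$ at each
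marked $T\subset S$, and zero elsewhere.

\begin{lem}\label{lem:probes}
The values $k_T$ can be chosen so that the vectors $y_S$ are linearly
independent modulo $L_G^1W$.
\end{lem}
\begin{proof}
Rado's theorem \cite{Rado} states that finite subsets $A_1,\dots,A_n$ of a
vector space have linearly independent representatives $a_i\in A_i$ if
$\dim\operatorname{span}\bigcup_{i\in I}A_i\ge|I|$ for every index set $I$. We
apply it in $\mathbb R^{2r|G|}/L_G^1W$. For a set $I$ of probes, the possible
vectors $y_S$, $S\in I$, span a coordinate subspace of dimension $r|I|$. By
\eqref{eq:spread}, its intersection with $L_G^1W$ has dimension at most $R|I|$.
Its image in the quotient thus has dimension at least $(r-R)|I|\ge|I|$.
\end{proof}

Fix these values, and extend them by $k=1$ on all other elements. Put $\rho'=0$
if $G=\mathcal T^H$, and $\rho'=\rho$ otherwise. Let
\[
 D=\Bigl\lfloor\frac{\gamma}{30\cdot10^d\max\{H,\rho'\}}\Bigr\rfloor ,
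\]
and assume for now that $D\ge5$. We call the direction $x_d$ vertical.

The domain contains at least $(10DH)^{-d}$ disjoint cubes of $5D$ cells per
side, and at most $3\rho'H^{-d}/\gamma$ cells were discarded. So one of these
cubes, the \emph{window}, contains at most $D^{d-1}/10$ discarded cells. Let
$B^0$ be its central cube of $D$ cells per side. Let $B^-$ and $B^+$ be the
cubes of the same size directly below and above $B^0$.

\begin{lem}\label{lem:column}
There are a vertical column of $3D$ cells of $G$ through $B^-\cup B^0\cup B^+$
and, in each of $B^\pm$, a face-connected set of at least $D^d/2$ cells of $G$
that contains the part of the column in that cube.
\end{lem}
\begin{proof}
Choose the column uniformly at random. Join each cell of $B^\pm$ to it by a
horizontal path, moving first along $x_1$ and then, if $d=3$, along $x_2$. Call
the cell \emph{linked} if its whole path lies in $G$. All cells on the path of a
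linked cell are linked.

For a uniformly random cell of $B^\pm$, each leg of the path lies in a row that
is uniformly distributed among the $D^{d-1}$ rows of its direction in that cube.
This row contains a discarded cell with probability at most $1/10$, and so does
the column. Let $f^\pm$ be the fraction of unlinked cells in $B^\pm$, and let $X$
be the indicator that the column contains a discarded cell. Then
$\mathbb E(X+f^-+f^+)\le1/2$. For some column, therefore, $X=0$ and
$f^\pm\le1/2$. The linked cells form the required sets.
\end{proof}

Let $K_*$ be the lowest cell of the column in $B^0$. Let $G^-$ be the connected
set in $B^-$. Let $G^+$ be the connected set in $B^+$, together with the cells
of the column in $B^0$ above $K_*$. Then $D^d/2\le|G^\pm|\le2D^d$.

Order the fine nodes lexicographically, comparing $x_d$ first. For a node $x_*$
of $Q_{K_*}$, define two closed sets in $K_*$.
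\begin{itemize}
\item $P^-$ is the union of the elements all of whose vertices precede $x_*$.
\item $P^+$ is the slab $\{x_d\ge5/8\}$, in local coordinates, together with the
vertical stack of elements that rises to it from the element whose first vertex
is $x_*$.
\end{itemize}
These sets are disjoint, since no node of $P^+$ precedes $x_*$. The set $P^-$
contains the slab $\{x_d\le3/8\}$.

Let $C^\pm$ be the closure of $P^\pm\cup\bigcup_{K\in G^\pm}(K\setminus O_K)$.
These are the two bodies. They are connected and disjoint, and their pores are
$\mathcal O^\pm=\bigcup_{K\in G^\pm}O_K$. Let $F$ be the union of $C^+$, $C^-$ and
the cores of all remaining cells of $G$. We define the medium by
\begin{equation}\label{eq:medium}
 \kappa=\eta k\ \text{ on }F,\qquad
 \kappa\in\{1,3\}\ \text{ on }\mathcal O^+\cup\mathcal O^-,\qquad
 \kappa=1\ \text{ elsewhere},
\end{equation}
where $\eta\ge4$. The node $x_*$ and the values in the pores are chosen below.
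Every probe in $G$ lies in one piece, and every piece contains such a probe.

This medium is admissible with $\kappa_0=4$, $\eta_0=2$ and an absolute $C_P$.
Indeed, apart from $P^\pm$, the pieces have two fixed shapes. Each of $P^\pm$ is
a union of boxes with a common element, so it is star-shaped with respect to a
ball, and its interior is Lipschitz. Each is also a union of vertical segments
of length at most $H$ that cross a full slab of thickness $3H/8$. Integration
along these segments reduces its Poincar\'e inequality to that of the slab.

Let $W_F=\{w\in W:\nabla w=0\text{ on }F\}$.

\begin{lem}\label{lem:contact}
The node $x_*$ can be chosen so that every $w\in W_F$ takes the same value on
$C^+$ and $C^-$.
\end{lem}
\begin{proof}
Let $Y_*$ be spanned by the constants on $Q_{K_*}$ and the restrictions to
$Q_{K_*}$ of those $w\in W$ with $L^2_{G\setminus\{K_*\}}w=0$. By
\eqref{eq:spread}, $\dim Y_*\le R+1$, which is less than the number of nodes of
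$Q_{K_*}$.

Suppose that, for every node $x$ of $Q_{K_*}$, some member of $Y_*$ vanished at
all earlier nodes of $Q_{K_*}$ but not at $x$. These members would be linearly
independent, which is impossible. Choose as $x_*$ a node for which there is no
such member.

Let $w\in W_F$ have the value $c$ on $C^-$. Since $Q_K\subset F$ for all
$K\in G\setminus\{K_*\}$, the restriction of $w-c$ belongs to $Y_*$. Every node
of $Q_{K_*}$ before $x_*$ is the last vertex of an element of $P^-$, so $w-c$
vanishes there. Hence $w(x_*)=c$, and $x_*\in C^+$.
\end{proof}

Fix this node. In each pore $O_K$, let $v_*$ be the fine-grid function that
minimizes $\|\cdot\|_{b(K)}$ among those equal to $1$ on $K\setminus O_K$. The
pore is the whole background of its cell, so $v_*$ does not depend on $\eta$,
and
\begin{equation}\label{eq:vstar}
 a(v_*,z)+s(\pi_2v_*,z)=0,\qquad z\in V\cap H_0^1(O_K).
\end{equation}

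\begin{lem}\label{lem:pores}
Put $\Lambda^2=D^dH^{d-2}$. If $\gamma$ is small enough and $m_0$ is large
enough, the values of $\kappa$ in the pores can be chosen so that, for both
signs,
\[
 \|\nabla v_*+\nabla w\|_{\mathcal O^\pm}\gtrsim\Lambda
 \qquad\text{for all }w\in W_F .
\]
\end{lem}
\begin{proof}
We treat the two signs separately and write $\mathcal O=\mathcal O^\pm$. Let
$Y=\{\nabla w|_{\mathcal O}:w\in W_F\}$. For $K\in G\setminus(G^+\cup G^-)$ we have
$O_K\subset F$. Hence \eqref{eq:spread} gives $\dim Y\le4RD^d$.

We first estimate $v_*$ on one pore $O$, for any choice of the values $1$ and
$3$. Comparison with the constant $1$ gives
$\|v_*\|_{b(O)}^2\lesssim H^{d-2}$. The trace and Poincar\'e inequalities give
the reverse bound, since $v_*=1$ on $\partial O$. Testing \eqref{eq:vstar} with
$1-v_*$ shows that $\|v_*\|_{b(O)}^2=\bar v_O\|1\|_{s(O)}^2$, where $\bar v_O$ is
the value of $\pi_2v_*$ on $O$. Thus
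\begin{equation}\label{eq:vbar}
 \bar v_O\asymp1,\qquad \|\nabla v_*\|_{\mathcal O}\lesssim\Lambda .
\end{equation}

Now let $\kappa=2+\tau_T$ on the elements $T\subset\mathcal O$, where the
$\tau_T=\pm1$ are independent and symmetric. In each pore $O$, with center $x_O$,
let $z_0=I_h(1-32|x-x_O|_\infty/H)_+$. This function vanishes on the elements
that touch $\partial O$. Fix a vertex $x_T$ of each $T$, and define
\[
 \xi_T=\sum_{x\text{ vertex of }T}\bigl(z_0(x)-z_0(x_T)\bigr)\varphi_x,\qquad
 z=z_0-2\sum_T\tau_T\xi_T,\qquad \sigma=\kappa\nabla z .
\]
Then $z\in V\cap H_0^1(\mathcal O)$, $|z-z_0|\lesssim1/m$ and
$|\sigma|\lesssim H^{-1}$. For large $m_0$ it follows that
$\int_O\kappa z\gtrsim H^d$ in each pore. By \eqref{eq:vstar} and
\eqref{eq:vbar}, for every choice of signs,
\begin{equation}\label{eq:pair}
 |(\sigma,\nabla v_*)|=|s(\pi_2v_*,z)|\gtrsim\Lambda^2,\qquad
 \|\sigma\|\lesssim\Lambda .
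\end{equation}

On $T$ we have $\nabla\xi_T=\nabla z_0$, and so
$\mathbb E\sigma=2\nabla z_0-2\nabla\xi_T=0$ there. Moreover, $\sigma|_T$ depends
only on the signs of the elements that touch $T$. Thus each $\sigma|_T$ is
independent of $\sigma|_{T'}$ for all but boundedly many $T'$. For a fixed
vector field $y$ we obtain
\[
 \mathbb E(\sigma,y)^2\lesssim\sum_T\mathbb E\Bigl(\int_T\sigma\cdot y\Bigr)^2
 \lesssim h^dH^{-2}\|y\|_{\mathcal O}^2 .
\]
Let $\Pi$ be the $L^2$ projection onto $Y$. Summing over an orthonormal basis of
$Y$ gives
$\mathbb E\|\Pi\sigma\|^2\lesssim h^dH^{-2}RD^d=\gamma\Lambda^2$. Fix signs for
which $\|\Pi\sigma\|\lesssim\sqrt\gamma\,\Lambda$.

For $y\in Y$, put $E=\|\nabla v_*+y\|_{\mathcal O}$. Then
$\|y\|_{\mathcal O}\lesssim E+\Lambda$, and \eqref{eq:pair} gives
\[
 \Lambda^2\lesssim|(\sigma,\nabla v_*+y)|+|(\Pi\sigma,y)|
 \lesssim\Lambda E+\sqrt\gamma\,\Lambda(E+\Lambda).
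\]
The constants here do not depend on $\gamma$. For small $\gamma$ we conclude
that $E\gtrsim\Lambda$.
\end{proof}

We can now prove the main result. Let $\ell_3=1$ and $\ell_2=\log(1/h)$.

\begin{thm}\label{thm:B}
There are absolute constants $c,\gamma,m_0>0$ with the following property. Let
$d\in\{2,3\}$ and $H/h\ge m_0$. Let $W\subset V$ be any subspace, and put
$\rho=h^d\dim W$. Then there is a medium with values in $\{1,3,\eta,2\eta\}$,
arranged in a pattern independent of $\eta$ and $\Delta t$, such that for every
$\Delta t\ge H^2$,
\begin{equation}\label{eq:main}
 \liminf_{\eta\to\infty}\cond(V_{H,1}+W)\ge
 c\min\Bigl\{\frac{\Delta t}{H^2},\ \frac1{\ell_dH^2},\
 \frac1{\ell_d\,\rho^2}\Bigr\}.
\end{equation}
For $\eta\ge4$ the medium is admissible with absolute constants and has at most
two pieces per cell. If $\dim W|_K\le\gamma(H/h)^d$ for every cell $K$, the third
term of the minimum can be omitted.
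\end{thm}
\begin{proof}
It suffices to prove the lower bound
$c\min\{\Delta t/H^2,D^2/\ell_d\}$ when $D\ge5$. Indeed, if $D<5$, the claim
follows from $\cond\ge1$ for any admissible medium and small $c$. So let
$D\ge5$, and take the medium \eqref{eq:medium} with the choices made above.

We first construct a test function. Let $q_\pm(x)$ be the distance from $x$ to
$C^\pm$. The body $C^-$ lies in $\{x_d\le x_{*,d}\}$, while every $x\in C^+$
satisfies $|x-x_*|\lesssim h+x_d-x_{*,d}$. The two bodies are at least $h$
apart. These facts and the triangle inequality give
$q_+(x)+q_-(x)\gtrsim h+|x-x_*|$ for all $x$.

Let $\chi$ be a cutoff with $0\le\chi\le1$ and $|\nabla\chi|\lesssim(DH)^{-1}$,
equal to $1$ on $B^-\cup B^0\cup B^+$ and to $0$ outside the open window. Let
$\Gamma$ collapse the cores that are isolated components of $F$. Put
\[
 U=\frac{\chi\,q_-}{q_++q_-},\qquad u=I_h(U\circ\Gamma)\in V .
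\]
In the window, $|\nabla U|\lesssim(h+|x-x_*|)^{-1}$. The same bound holds for
$u$, because $\Gamma$ maps each cell into itself and is the identity on $K_*$.
Furthermore, $u=1$ on $C^+$, $u=0$ on $C^-$, and $\nabla u=0$ on $F$. Hence
$\|u\|_*$ is independent of $\eta$, and
\begin{equation}\label{eq:test}
 \|u\|_*^2\lesssim\ell_d(DH)^{d-2}+(DH)^d/\Delta t .
\end{equation}

Suppose that $\cond(V_{H,1}+W)\le\mathcal K$ along a sequence $\eta\to\infty$. By
\eqref{eq:lions}, there are decompositions $u=\sum_{i\ge0}u_i$ with
$\sum_{i\ge0}\|u_i\|_*^2\lesssim\mathcal K\|u\|_*^2$. Put
$\varepsilon=\eta^{-1/2}$. In the rest of the proof, the constants in $O(\cdot)$
may depend on everything except $\eta$, so we may use any norm on $V$.

We have $\|\nabla u_i\|_F=O(\varepsilon)$ for all $i$. Each body is connected and
occupies more than $3^d$ cells, so a local function $u_i$, $i\ge1$, vanishes
somewhere on it. Therefore these functions are $O(\varepsilon)$ on both bodies,
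and
\begin{equation}\label{eq:u0}
 u_0=1+O(\varepsilon)\ \text{ on }C^+,\qquad u_0=O(\varepsilon)\ \text{ on }C^- .
\end{equation}

Write $u_0=v+w$ with $v\in V_{H,1}$ and $w\in W$. We must rule out a cancellation
between $\nabla v$ and $\nabla w$ on $F$. Test \eqref{eq:v} with $\zeta_T$, where
$T$ is a marked element in a piece $P$. This function equals $1$ on $T$,
vanishes on the other marked elements, and has integral $2^dh^d$. Thus
\[
 \int_\Omega\nabla v\cdot\nabla\zeta_T=\mu_Ph^d(2^d-1+k_T).
\]
If $P(S)$ denotes the piece containing the probe $S$, this says that
\[
 L_G^1u_0=L_G^1w+\sum_S\mu_{P(S)}\,y_S .
\]
The left side is $O(\varepsilon)$. By Lemma~\ref{lem:probes},
$\mu_P=O(\varepsilon)$ for every piece.

Taking $z=v$ in \eqref{eq:v} now gives $\|v\|_a^2\le O(\eta\varepsilon)\|v\|$, and
so $v=O(\eta\varepsilon)$. Divide \eqref{eq:v} by $\eta$ and move the background
terms to the right. This yields
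\[
 \int_Fk\nabla v\cdot\nabla z=O(\varepsilon)\|\nabla z\|,\qquad z\in V .
\]
The form on the left is positive semidefinite and independent of $\eta$. Hence
$\|\nabla v\|_F=O(\varepsilon)$, and therefore also
$\|\nabla w\|_F=O(\varepsilon)$.

Since $W$ is finite dimensional, $w=w'+O(\varepsilon)$ for some $w'\in W_F$. By
Lemma~\ref{lem:contact}, $w'$ has the same value on both bodies. So
\eqref{eq:u0} gives $v=g^\pm+O(\varepsilon)$ on $C^\pm$, where $g^\pm$ are numbers
with $g^+-g^-=1$. In each pore, $v$ solves \eqref{eq:vstar}. This problem is
uniquely solvable for given boundary values and does not involve $\eta$.
Consequently,
\[
 u_0=g^\pm v_*+w'+O(\varepsilon)\quad\text{on }\mathcal O^\pm .
\]
For one of the two signs, $|g^\pm|\ge1/2$. Lemma~\ref{lem:pores}, applied to
$w'/g^\pm$, shows that $\|\nabla u_0\|+O(\varepsilon)\gtrsim\Lambda$. Letting
$\eta\to\infty$, we obtain $\mathcal K\|u\|_*^2\gtrsim D^dH^{d-2}$. With
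\eqref{eq:test}, this gives
$\mathcal K\gtrsim\min\{\Delta t/H^2,D^2/\ell_d\}$.
\end{proof}

For $d=3$, the right side of \eqref{eq:main} is $c\min\{\theta,\rho^{-2}\}$. By
Lemma~\ref{lem:upper}, the worst-case condition number thus has exact order
$\theta$ whenever $\rho\le\theta^{-1/2}$. The same holds whenever
$\dim W|_K\le\gamma m^3$ for all cells. This includes the multilinear space of
mesh size $nh$, for any divisor $n\ge2\gamma^{-1/3}$ of $m$. If a space $W$
guarantees $\cond\le\mathcal K$ for all the media above, and
$\mathcal K<c\,\theta$, then $\dim W\ge(c/\mathcal K)^{1/2}h^{-3}$.

\subsection{The condition number for Case C}
We return to a general admissible medium. For $g\in V_h$, let $g_K$ be its value
at a fixed vertex of $K$, and let $\delta_K=H\|\nabla g\|_{L^\infty(K)}$. The
following lemma shows that $I_h(g\psi)$ nearly solves the basis problem with the
background load $\sum_Kg_K1_{K_l}$.

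\begin{lem}\label{lem:comm}
For all $g\in V_h$ and $z\in V$,
\[
 \Bigl|b(I_h(g\psi),z)-\sum_Kg_K\,s(1_{K_l},z)\Bigr|
 \lesssim H^{d/2-1}\sum_K\delta_K\|z\|_{b(K)} .
\]
\end{lem}
\begin{proof}
On each element, $I_h$ is stable in the $L^2$ norm and the $H^1$ seminorm on
products of two multilinear functions. The product rule and \eqref{eq:sb}
therefore give
\begin{equation}\label{eq:mult}
 \|I_h(gy)-g_Ky\|_{b(K)}\lesssim\delta_K\|y\|_{b(K)},\qquad y\in V .
\end{equation}
By \eqref{eq:psi}, $b(\psi,I_h(gz))=\sum_Ks(1_{K_l},I_h(gz))$. Apply
\eqref{eq:mult} on each cell with $y=\psi$ and with $y=z$, and use
$\|1_{K_l}\|_s\lesssim H^{d/2-1}$. We obtain
\begin{equation}\label{eq:comm}
 \Bigl|b(I_h(g\psi),z)-\sum_Kg_K\,s(1_{K_l},z)\Bigr|
 \lesssim\sum_K\delta_K\bigl(\|\psi\|_{b(K)}+H^{d/2-1}\bigr)\|z\|_{b(K)} .
\end{equation}

It remains to show that $\|\psi\|_{b(K_0)}\lesssim H^{d/2-1}$ for every cell
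$K_0$. We use an exponential weight, a variant of the decay argument in
\cite{CEM}. Let $x_0$ be the fixed vertex of $K_0$. Take
$g=I_h\exp(-\alpha|x-x_0|/H)$ with $0<\alpha\le1$, and $z=I_h(g\psi)$. Then
$\delta_K\lesssim\alpha g_K$. For small $\alpha$, \eqref{eq:mult} gives
$g_K\|\psi\|_{b(K)}\le2\|z\|_{b(K)}$, and \eqref{eq:comm} becomes
\[
 \|z\|_b^2\lesssim\alpha\|z\|_b^2
 +H^{d/2-1}\Bigl(\sum_Kg_K^2\Bigr)^{1/2}\|z\|_b .
\]
Fix $\alpha$ small enough to absorb the first term on the right. Then
$\sum_Kg_K^2\lesssim1$, and $\|\psi\|_{b(K_0)}\le2\|z\|_b\lesssim H^{d/2-1}$.
\end{proof}

\begin{thm}\label{thm:C}
Let $d\in\{2,3\}$, let the medium be admissible, and let $\psi$ solve
\eqref{eq:psi}. For every $\Delta t\ge H^2$,
\[
 \cond\bigl(V_{H,1}+\{I_h(g\psi):g\in W_H\}\bigr)\lesssim1 ,
\]
with a constant depending only on $\kappa_0$, $\eta_0$ and $C_P$.
\end{thm}
\begin{proof}
Given $u\in V$, take $g=u_H$ from \eqref{eq:SZ}. Let $v\in V_{H,1}$ solve
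$b(v,z)=s(\pi_1u,z)$ for all $z\in V$, and put $y=u-v-I_h(g\psi)$. By
Lemma~\ref{lem:comm},
\[
 \|y\|_b\lesssim\|u\|_a+\Bigl\|\pi_2u-\sum_Kg_K1_{K_l}\Bigr\|_s
 +\Bigl(H^{d-2}\sum_K\delta_K^2\Bigr)^{1/2}.
\]
The square of the middle term is at most
$\kappa_0H^{-2}\sum_K\|u-g_K\|_K^2$. Since $g$ is multilinear on each cell,
\eqref{eq:SZ} bounds the last two terms by a multiple of $\|\nabla u\|$. Thus
$\|y\|_b\lesssim\|u\|_a$, and Lemma~\ref{lem:upper} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the dominant component of the NLMC space cannot be made
robust for large time steps by adding the standard finite element or MsFEM
space. In three dimensions, a coefficient-independent enrichment with a uniform
bound must have a fixed fraction of the fine-grid dimension. One
coefficient-dependent multiplier removes the obstruction without increasing the
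dimension bound of the method. Lemma~\ref{lem:upper} also explains why the
failure is easy to miss: at fixed $H$ and $\Delta t$, the condition number stays
bounded as the contrast grows, even with no enrichment. The loss appears when
$\eta$ and $\theta$ are both large.

Our results concern condition numbers for exactly computed basis functions. We
do not prove lower bounds on iteration counts, and we report no numerical
experiments. Theorem~\ref{thm:B} does not quantify the contrast at which its
bound takes effect. We also do not know whether its term $\rho^{-2}$, or its
logarithm in two dimensions, can be improved.

\end{document}
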